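\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\Abar}{\overline{A}_T}
\newcommand{\bS}{\mathbf{\Sigma}^0}
\newcommand{\bP}{\mathbf{\Pi}^0}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

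\title{Multistage Portfolio Optimization: The Limits of Attainment in Countable Conic Market Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the existence of optimal portfolios can fail in the
vector-valued utility maximization problem of Bassett and L\^e when the
probability space is countable instead of finite. The market is Kabanov's
model in finite discrete time, with no integrability constraint on trading,
and the utility is component-wise and bounded above. As the market and the
utility vary, the sets of positive weights for which the scalarized problem
has an optimizer are exactly the $F_{\sigma\delta}$ sets for two assets,
exactly the $F_{\sigma\delta\sigma\delta}$ sets for three assets, and exactly
the Borel sets of finite rank for four or more.

Our examples are arbitrage-free and satisfy strong duality. For a fixed
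number of assets and a fixed Borel class, they all have the same dual problem
and the same optimal value. The dual therefore determines neither which
efficient portfolios exist nor whether the set optimization problem has a
solution.
\end{abstract}

\section{Introduction}

Existence proofs in portfolio optimization usually rest on the closedness of
the cone of attainable positions. In Kabanov's model of a market with
proportional transaction costs \cite{K99}, this cone is polyhedral when the
probability space is finite. On infinite spaces it need not be closed, even
without arbitrage. Examples were given by Schachermayer \cite{Sch04},
Grigoriev \cite{Gri05}, and Jacka, Berkaoui and Warren \cite{JBW08}.
Closedness is restored by robust no arbitrage \cite{Sch04}, and by the weaker
condition of K\"uhn and Molitor \cite{KM19}.

Bassett and L\^e \cite{BL16} study an agent in this model who has one utility
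function for each asset and does not liquidate at the terminal time. Using the
Lagrange duality of \cite{HL14}, they prove set-valued strong duality on finite
probability spaces under no arbitrage. The one-period case is treated in
\cite{HW17}. On general spaces, and for utilities on the positive orthant that
are bounded above, Hamel, Rudloff and Zhou \cite{HRZ19} show that robust no
arbitrage yields a solution, and that the existence of an efficient portfolio
implies no arbitrage. We ask what can happen between these two conditions.

Efficient portfolios are indexed by the set $W$ of strictly positive weights for
which the weighted sum of the expected utilities attains its supremum. In the
setting of \cite{BL16}, $W$ is the whole open simplex. For countable probability
spaces, finite horizons, and the utilities of \cite{BL16} that are bounded
above, we show that the possible sets $W$ are exactly the following.
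\begin{center}
\begin{tabular}{c|l}
number of assets & subsets of the open simplex that occur as $W$\\ \hline
$2$ & the $F_{\sigma\delta}$ sets\\
$3$ & the $F_{\sigma\delta\sigma\delta}$ sets\\
$4$ or more & the Borel sets of finite rank
\end{tabular}
\end{center}
As in \cite{Sch04}, no integrability is imposed on trading strategies. All the
examples use one real-analytic utility function, are free of arbitrage, and have
exchange rates as close to $1$ as we please. For instance, there is a
six-period market with two assets in which an optimal portfolio exists if and
only if the weights are rational.

This limits what an extension of \cite{BL16} to infinite spaces can deliver
under no arbitrage alone. Strong duality holds in our examples, with dual
attainment at every positive weight. Yet for a given number of assets and a
given Borel class, the examples differ only by one-sided fees that leave the dual
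problem unchanged. One and the same dual problem is thus compatible with having
no efficient portfolio, exactly one, or one for every weight.

The starting point of the construction is Example 2.3 of \cite{JBW08}, which is
related to Example 1.3 of \cite{Gri05}. There, a frictionless date followed by a
one-sided spread turns attainability into a boundedness condition. A cascade of
approximate hedges appears, for a different purpose, in
\cite[Example 4.3]{KM19}. We make boundedness conditions depend on the agent's
weights and nest them, so that each period adds two quantifiers. Four assets
allow nesting to any finite depth. The upper bound for three assets rests on the
fact that an elementary exchange involves only two assets. We know of no earlier
description of the sets $W$, or of the Borel complexity of the attainable cone.

Section 2 recalls the market model and Section 3 formulates the problem. Section
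4 collects the duality tools. Section 5 constructs the examples, and Section 6
proves the matching upper bounds. Section 7 discusses the market with rational
weights and the exponential utility used in \cite{BL16}.

\section{Preliminaries}

\subsection{Conical Market Model}

There are $d\ge2$ assets, counted in physical units. We write $e^i$ for the unit
vectors, $\one$ for their sum, and $\N=\{1,2,\dots\}$. A \emph{bid-ask matrix}
has entries $\pi^{ij}>0$ with $\pi^{ii}=1$ and $\pi^{ij}\le\pi^{ik}\pi^{kj}$.
Here $\pi^{ij}$ units of asset $i$ buy one unit of asset $j$. Its \emph{solvency
cone} $K$ is generated by the vectors $e^i$ and $\pi^{ij}e^i-e^j$, and
$K^+=\{v: v\cdot k\ge0\text{ for all }k\in K\}\subseteq\R^d_+$.

\begin{assumption}\label{ass:space}
The space $\Omega$ is countable and each point has positive probability. The
filtration $(\cF_t)_{t=0}^T$ has finite horizon, $\cF_0$ is trivial, and
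$\cF_T=2^\Omega$.
\end{assumption}

A \emph{node} at time $t$ is an atom of $\cF_t$. The nodes form a tree with root
$o$, whose terminal nodes are the scenarios $\omega$. The predecessor of $\nu$
is $\nu^-$. For an integrable random variable or vector $y$ we put
$y(\nu)=\E[y\mid\nu]$. A bid-ask process assigns a bid-ask matrix, and hence a
cone $K_\nu$, to each node.

\begin{definition}
A family of positions $\vartheta(\nu)\in\R^d$ is \emph{self-financing} if
$\vartheta(\nu^-)-\vartheta(\nu)\in K_\nu$ for every $\nu$, where
$\vartheta(o^-)=0$. The terminal values of such families form the convex cone
$A_T\subseteq X:=(\R^d)^\Omega$.
\end{definition}

We give $X$ the product topology, which is that of convergence in probability,
and write $\Abar$ for the closure of $A_T$. Since assets can be discarded, $A_T$
contains everything dominated by one of its elements. The market is
\emph{arbitrage-free} if $0$ is the only nonnegative element of $A_T$. The dual
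variables are
$$\cY=\{y\in X: y\text{ is integrable and }y(\nu)\in K_\nu^+\text{ for all }\nu\}.$$
The strictly positive elements of $\cY$ are the terminal values of the
consistent pricing processes.

\subsection{Borel Sets and Convex Sets}

In a Polish space, $\bS_1$ is the class of open sets, $\bP_k$ consists of the
complements of $\bS_k$ sets, and $\bS_{k+1}$ consists of the countable unions of
$\bP_k$ sets. Thus $\bS_2=F_\sigma$, $\bP_3=F_{\sigma\delta}$ and
$\bP_5=F_{\sigma\delta\sigma\delta}$. A set has \emph{finite rank} if it is
$\bS_k$ for some $k\in\N$. These classes increase strictly in every uncountable
Polish space \cite[Section 22]{Kec95}. We say that a map is \emph{of class $k$}
if preimages of open sets are $\bS_k$. Preimages of $\bS_l$ sets are then
$\bS_{k+l-1}$.

We use the basic properties of relative interiors, recession cones and
polyhedra in $\R^d$ from \cite[Sections 6, 8, 19]{Roc70}. We also use the
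standard fact that the mean of an integrable random vector is a convex
combination of finitely many of its values.

\section{Problem Formulation}

\begin{assumption}\label{ass:U}
$U(b)=(u_1(b_1),\dots,u_d(b_d))$, where each $u_i:\R\to\R$ is strictly concave,
strictly increasing and differentiable, with $u_i'(\infty)=0$ and
$u_i'(-\infty)=\infty$. Each $u_i$ is bounded above, and is normalized so that
$u_i\le0$.
\end{assumption}

Apart from the upper bound, these are the assumptions of \cite{BL16}. Assumptions
\ref{ass:space} and \ref{ass:U} are in force throughout. We take the initial
endowment to be zero, since any other can be absorbed into $U$.

Let $F(x)=\E[-U(x)]+\R^d_+$, with $F(x)=\emptyset$ if an expectation is infinite.
The problem and its value are
\begin{equation}\label{P}\tag{$\mathcal P$}
\text{minimize }F(x)\text{ subject to }x\in A_T,\qquad
\overline p=\cl\bigcup_{x\in A_T}F(x).
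\end{equation}
The union is convex. A portfolio $x\in A_T$ is \emph{efficient} if no $x'\in A_T$
has $F(x')\supsetneq F(x)$. As in \cite{BL16}, a \emph{solution} of \eqref{P} is a
set $S$ of efficient portfolios with $\cl\conv\bigcup_{x\in S}F(x)=\overline p$.

For $z\in\R^d_+\setminus\{0\}$ and $y\in\cY$, put
$$L_z(b)=-z\cdot U(b),\qquad J_z(x)=\E[L_z(x)],\qquad
D(y,z)=\E\Big[\inf_{b\in\R^d}\big(L_z(b)+y\cdot b\big)\Big].$$
The last integrand is at most $L_z(0)$, so $D(y,z)\in[-\infty,\infty)$. The dual
objective and the dual value are
\begin{equation}\label{D}\tag{$\mathcal D$}
h(y,z)=\{v\in\R^d: z\cdot v\ge D(y,z)\},\qquad
\overline d=\bigcap_{y,z}h(y,z).
\end{equation}
For finite $\Omega$ we have $\cY=(-A_T)^+$, and this is the dual problem of
\cite[Section 5]{BL16}. \emph{Strong duality} means that $\overline p=\overline d$.

\begin{definition}
Let $\Delta=\{z\in(0,\infty)^d:\one\cdot z=1\}$. The set of \emph{attained weights} is
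$$W=\{z\in\Delta: J_z\text{ attains its infimum on }A_T\}.$$
\end{definition}

\begin{proposition}
The efficient portfolios are exactly the minimizers of $J_z$ on $A_T$ for
$z\in W$. There is one minimizer for each such $z$.
\end{proposition}
\begin{proof}
A minimizer for $z\in\Delta$ is efficient, and it is unique by strict convexity.
If $x$ is efficient, then $\E[-U(x)]$ is a boundary point of the convex union in
\eqref{P}, so it minimizes some $z\in\R^d_+\setminus\{0\}$ over that union. If
$z_i=0<z_j$, an exchange of asset $i$ for asset $j$ at one terminal node would
lower $J_z$. Hence $z$ is strictly positive.
\end{proof}

\section{Duality on Countable Spaces}

In this section we reduce the study of $W$ to a hedging question. Fix nonempty
finite sets $\Omega_n$ increasing to $\Omega$. For $x\in X$, let $B^n_\nu=B^n_\nu(x)$
be the set of positions, held after trading at $\nu$, from which $x$ can be
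dominated on $\nu\cap\Omega_n$. That is,
$$B^n_\omega=\begin{cases}x(\omega)+\R^d_+&\omega\in\Omega_n,\\ \R^d&\omega\notin\Omega_n,\end{cases}
\qquad B^n_\nu=\bigcap_{\mu^-=\nu}(B^n_\mu+K_\mu).$$
These sets decrease in $n$, and we put $B_\nu=\bigcap_nB^n_\nu$. The relation
$b\in B^n_\nu(x)$ is a polyhedral condition on $b$ and finitely many values of
$x$. Consequently $\{(x,b):b\in B_\nu(x)\}$ is closed, and
\begin{equation}\label{eq:closure}
x\in\Abar\iff 0\in B^n_o(x)+K_o\text{ for all }n.
\end{equation}

\begin{lemma}\label{lem:budget}
Let $y\in\cY$ and $x\in X$, and let $\gamma\le y\cdot x$ be integrable. For each
node $\nu$ and all sufficiently large $n$, we have $y(\nu)\cdot b\ge\gamma(\nu)$ on
$B^n_\nu+K_\nu$. In particular, $\E\gamma\le0$ if $x\in\Abar$.
\end{lemma}
\begin{proof}
As $y(\nu)\in K_\nu^+$, it suffices to consider $b\in B^n_\nu$. The claim is clear
at terminal nodes. Otherwise $(y(\nu),\gamma(\nu))$ is a convex combination of the
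vectors $(y(\mu),\gamma(\mu))$ for finitely many successors $\mu$, and backward
induction applies. The last assertion follows from \eqref{eq:closure}.
\end{proof}

Taking $\gamma=\inf_b(L_z(b)+y\cdot b)-L_z(x)$ when both terms are integrable gives
weak duality on the closure:
\begin{equation}\label{eq:weak}
D(y,z)\le J_z(x)\qquad(y\in\cY,\ x\in\Abar).
\end{equation}

The next lemma is the usual construction of prices from marginal utility, as in
\cite{Rog94} and \cite[Proposition 2.10]{HRZ19}. Let $x[\nu,b]$ be the random
vector equal to $b$ on $\nu$ and to $x$ elsewhere.

\begin{lemma}\label{lem:foc}
Let $z\in\Delta$, let $x$ minimize $J_z$ on $\mathcal C\in\{A_T,\Abar\}$, and put
$y_i=z_iu_i'(x_i)$. Suppose that $\nu$ and $a\in\R^d$ satisfy $x[\nu,b]\in\mathcal C$
for all $b\in a-K_\nu$. Then $y$ and $y\cdot x$ are integrable on $\nu$, and
$$y(\nu)\in K_\nu^+,\qquad y(\nu)\cdot a\le\E[y\cdot x\mid\nu].$$
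\end{lemma}
\begin{proof}
Let $b\in a-K_\nu$. For $0<s\le1$, the quotients $(L_z(x+s(b-x))-L_z(x))/s$ have
nonnegative integrals over $\nu$. They are integrable for $s=1$ and decrease to
$y\cdot(x-b)$ as $s\downarrow0$. By monotone convergence, $y\cdot(x-b)$ is integrable
on $\nu$ with nonnegative integral. The choices $b=a$ and $b=a-e^i$ show that $y$
and $y\cdot x$ are integrable on $\nu$. Hence
$y(\nu)\cdot(a-k)\le\E[y\cdot x\mid\nu]$ for all $k\in K_\nu$, which gives both claims.
\end{proof}

\begin{proposition}\label{prop:relax}
Suppose that
\begin{equation}\label{eq:star}
D(y,z^\circ)>-\infty\quad\text{for some }z^\circ\in\Delta\text{ and some strictly positive }y\in\cY.
\end{equation}
Then for each $z\in\Delta$, $J_z$ has a unique minimizer $x^z$ on $\Abar$, and every
minimizing sequence converges to it. The map $z\mapsto x^z$ is continuous, and
$$W=\{z\in\Delta:x^z\in A_T\}.$$
Condition \eqref{eq:star} holds whenever $W\ne\emptyset$.
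\end{proposition}
\begin{proof}
First let $x$ minimize $J_z$ on $A_T$, with strategy $\vartheta$. Lemma
\ref{lem:foc} applies at each node with $a=\vartheta(\nu^-)$. It gives a strictly
positive $y\in\cY$ with $D(y,z)=J_z(x)+\E[y\cdot x]\ge J_z(x)$. Thus
\eqref{eq:star} holds, and by \eqref{eq:weak} $x$ also minimizes $J_z$ on $\Abar$.

Now assume \eqref{eq:star}, and let $x\in\Abar$ satisfy $J_{z^\circ}(x)\le M$. Since
$u_i\le0$ and $u_i(-\infty)=-\infty$, each $x_i(\omega)$ is bounded below in terms of
$M$ and $\omega$. Let $\psi=\inf_b(L_{z^\circ}(b)+y\cdot b)$. Apply Lemma
\ref{lem:budget} with $\gamma=y\cdot x$ at $\omega$ and $\gamma=\psi-L_{z^\circ}(x)$
elsewhere. This gives
$\mathbb P[\omega]\,y(\omega)\cdot x(\omega)\le M+\E|\psi|$, so $x(\omega)$ is also bounded above.

The functions $J_z$, $z\in\Delta$, are comparable up to constant factors, and they
are lower semicontinuous by Fatou's lemma. Their sublevel sets in $\Abar$ are
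therefore compact. Together with strict convexity, this gives the existence and
uniqueness of $x^z$ and the convergence of minimizing sequences. If $z^n\to z$, then
$J_{z^n}/J_z\to1$ uniformly on the common domain, so $(x^{z^n})$ is a minimizing
sequence for $J_z$. The formula for $W$ follows from the first paragraph.
\end{proof}

If $\Omega$ is finite and there is no arbitrage, a consistent pricing process exists
\cite{KS01} and satisfies \eqref{eq:star}. Since $A_T$ is then closed, $W=\Delta$.

\section{Markets with Prescribed Attained Weights}

Let
$$I(s)=s^{-1/2}+s^{-1/4}-\log s,\qquad u(a)=-\int_a^\infty I^{-1}(s)\,ds.$$
The function $I$ is a decreasing bijection from $(0,\infty)$ onto $\R$, and
$I^{-1}(s)=O(s^{-2})$ as $s\to\infty$. Hence $u$ is real-analytic and satisfies
Assumption \ref{ass:U}. Our first main result is the following.

\begin{theorem}\label{thm:lower}
Let $\kappa\in\N$, $d\ge\min\{\kappa+1,4\}$ and $0<\varepsilon<1$, and let
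$u_1=\dots=u_d=u$. There is a countable filtered probability space with horizon
$T=\kappa+2+\lceil\log_2(3d+2)\rceil$ on which, for every $\bP_{2\kappa+1}$ set
$G\subseteq\Delta$, there is an arbitrage-free bid-ask process with entries at most
$(1+\varepsilon)/(1-\varepsilon)$ and the following properties.
\begin{enumerate}[(a)]
\item $W=G$, and each efficient portfolio takes finitely many values.
\item The set $\cY$, and hence the dual problem, does not depend on $G$. Strong
duality holds, and $\max_{y\in\cY}D(y,z)=\inf_{A_T}J_z$ for every $z\in\Delta$.
\item Problem \eqref{P} has a solution if and only if $G$ is dense in $\Delta$.
\end{enumerate}
\end{theorem}

The proof requires a construction and two lemmas.

\subsection{The Construction}

\textbf{Terminal prices.} Let $m=3d+2$. Powers and logarithms of vectors are taken
component-wise. Choose $\zeta^1,\dots,\zeta^m\in(1-\varepsilon,1+\varepsilon)^d$ with
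average $\one$, such that the ratios $\zeta^j_1/\zeta^j_d$ increase strictly with $j$
and the images of the $\zeta^j$ under
\begin{equation}\label{eq:span}
\zeta\mapsto(\zeta,\ \zeta^{1/2},\ \zeta^{3/4},\ \zeta\cdot\log\zeta)
\end{equation}
span $\R^{3d+1}$. To see that this is possible, note that $1,s,s^{1/2},s^{3/4},s\log s$
are linearly independent on every open interval in $(0,\infty)$. The components of
\eqref{eq:span} are therefore independent on every neighborhood of $\one$. Take $3d+1$
points near $\one$ with independent images, and let the average determine the last
point. A small perturbation makes the ratios distinct, and we then reorder.

For $z\in\Delta$, let $\lambda(z)>0$ be the unique number for which the vectors
$\xi^j=\xi^j(z)$ given by
$$\xi^j_i=I\big(\lambda(z)\zeta^j_i/z_i\big)\qquad\text{satisfy}\qquad
\sum_{j=1}^m\zeta^j\cdot\xi^j=0.$$
The sum is continuous and strictly decreasing in $\lambda$, with range $\R$, so
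$\lambda(z)$ exists and is continuous in $z$. Put $r=r(z)=(z/\lambda(z))^{1/4}$. This
map is continuous and injective on $\Delta$. When $z$ is fixed, we describe a
position $b$ by the shifted coordinates
$$q=b-4\log r.$$
The definition of $I$ gives
\begin{equation}\label{eq:expand}
\zeta^j\cdot(b-\xi^j)=\zeta^j\cdot q-(\zeta^j)^{1/2}\cdot r^2-(\zeta^j)^{3/4}\cdot r+\zeta^j\cdot\log\zeta^j .
\end{equation}

\textbf{Tests.} A \emph{test} is a node labelled by an inequality $\alpha\cdot q\ge g(r)$.
Here $\alpha_1=1$, $\alpha_d=0$, and $g$ is a linear combination of $1$, the $r_i$ and
the $r_i^2$. By \eqref{eq:expand} and the spanning property, there are $\delta>0$ and
$\eta\in(-1,1)^m$ such that, for all $b$ and $z$,
\begin{equation}\label{eq:eta}
\sum_j\eta_j\zeta^j=\delta\alpha,\qquad
\sum_j\eta_j\,\zeta^j\cdot(b-\xi^j)=\delta\big(\alpha\cdot q-g(r)\big).
\end{equation}
The scenarios below the test are the pairs $(\sigma,j)\in\{\pm1\}\times\{1,\dots,m\}$,
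with conditional probabilities $(1+\sigma\eta_j)/(2m)$. The next period reveals
$\sigma$. The following periods reveal $j$ by repeated bisection of the interval
$\{1,\dots,m\}$. Nodes with a single successor fill any time left until $T$.

\textbf{Gates.} A \emph{gate} is a node labelled by a level $\ell\in\{1,\dots,\kappa\}$
and an \emph{input} $\varphi(q)$. The input is either the constant $1$, or $q_i-1/k$
with $i\in\{2,3\}$ and $k\in\N$. The successors of the root are a sequence of gates of
level $\kappa$ with input $1$.
\begin{itemize}
\item The successors of a gate of level $1$ are the tests
\begin{equation}\label{eq:test1}
q_1\ge n\big(\varphi(q)-n'|r-\rho|^2\big),\qquad n,n'\in\N,\ \rho\in\Q^d.
\end{equation}
\item For a gate of level $\ell\ge2$, let $s$ be the least index in $\{2,3\}$ that does
not occur in its input. Its successors are the tests
\begin{equation}\label{eq:test2}
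q_1\ge n\big(\varphi(q)-nq_s\big),\qquad n\in\N,
\end{equation}
and, for each $(k,k')\in\N^2$, a gate of level $\ell-1$ with input $q_s-1/k$.
\end{itemize}
Only the coordinates $q_i$ with $i\le\min\{\kappa,3\}<d$ occur, so these are tests in
the above sense. At the root and the gates we fix any positive transition
probabilities. All tests occur by time $\kappa+1$, which gives the stated horizon.

Each scenario has an index $j$. Define the random vectors $Z=\zeta^j$ and
$\hat x^z=\xi^j(z)$, and put $w(\nu)=\E[Z\cdot\hat x^z\mid\nu]$. Given any test, $j$ is
uniformly distributed. Hence $Z(\nu)=\one$ and $w(\nu)=0$ at the root, the gates and the
tests. Nothing so far depends on $G$.

\textbf{Active tests.} We attach a $\bS_{2\ell}$ set $\Gamma\subseteq\Delta$ to each gate
of level $\ell$, and declare certain tests \emph{active}. The successors of the root
receive sets whose intersection is $G$. At a gate of level $\ell\ge2$, write
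$$\Gamma=\bigcup_k\Gamma_k,\qquad\Gamma_1\subseteq\Gamma_2\subseteq\cdots,\qquad
\Gamma_k=\bigcap_{k'}\Gamma_{k,k'},\qquad\Gamma_{k,k'}\in\bS_{2\ell-2}.$$
The successor $(k,k')$ receives $\Gamma_{k,k'}$, and all tests \eqref{eq:test2} are
active. At a gate of level $1$, write $\Gamma$ as an increasing union of compact sets
$\Gamma_n$. The test \eqref{eq:test1} is active when
$$n'\dist\big(\rho,r(\Gamma_n)\big)^2\ge n,$$
where the distance to the empty set is infinite.

\textbf{Exchange rates.} Strictly below a test the market is frictionless, with
$\pi^{ii'}=Z_{i'}(\nu)/Z_i(\nu)$. At the root, the gates and the tests, we set
$\pi^{ii'}=\mathrm{ask}_{i'}/\mathrm{bid}_i$ for $i\ne i'$. All bids and asks equal $1$,
with two exceptions.
\begin{itemize}
\item A \emph{locked} asset has bid $1-\varepsilon$ and ask $1+\varepsilon$. At a gate,
the asset in the input, if any, is locked. At a test, the assets $i\ne1$ with
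$\alpha_i\ne0$ are locked.
\item At an active test, asset $1$ has ask $1+\varepsilon$.
\end{itemize}
Since bids never exceed asks, these are bid-ask matrices, and their entries obey the
stated bound. Assets $1$ and $d$ are never locked. The set $G$ enters only through the
second exception.

\subsection{Prices and Hedges}

\begin{lemma}\label{lem:dualcone}
An integrable $y$ belongs to $\cY$ if and only if $y(\nu)\in\R_+Z(\nu)$ for all $\nu$.
\end{lemma}
\begin{proof}
Sufficiency holds because $Z(\nu)\in K_\nu^+$. Let $y\in\cY$. Strictly below a test,
$K^+_\nu=\R_+Z(\nu)$. By \eqref{eq:eta}, the values of $Z$ at the two successors of a
test are proportional to $m\one\pm\delta\alpha$. At the test we therefore have
$y(\nu)=\beta\one+\beta'\alpha$, where $\beta'=y_1(\nu)-y_d(\nu)$. Since $\pi^{1d}=1$
there, $\beta'\ge0$.

At a gate, $\pi^{1d}=\pi^{d1}=1$, so $y_1(\nu)-y_d(\nu)=0$. This difference is the
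average of the same differences at the successors, all of which are nonnegative. Hence
$\beta'=0$ at every test. Averaging gives the claim at the gates and the root.
\end{proof}

\begin{lemma}\label{lem:gate}
For each $z\in\Delta$, we have $\hat x^z\in A_T$ if and only if $z\in G$. Moreover, for
each $z\in\Delta$ and each finite set of tests, a bounded self-financing strategy ends at
$\hat x^z$ below those tests and at $0$ elsewhere.
\end{lemma}
\begin{proof}
Fix $z$. Call $b$ \emph{balanced} at $\nu$ if $Z(\nu)\cdot b=w(\nu)$. Say that a balanced
position \emph{passes} $\nu$ if an agent who arrives at $\nu$ with it can reach
$\hat x^z$ on all of $\nu$. Any strategy that does so satisfies
$$Z(\mu)\cdot\vartheta(\mu^-)\ge Z(\mu)\cdot\vartheta(\mu)\ge w(\mu)$$
at $\mu=\nu$ and at all later nodes, by Lemma \ref{lem:budget}. Equality holds at $\nu$,
and averaging over successors carries it to every later node. So all positions remain
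balanced.

At the root, the gates and the tests, balanced means $\one\cdot b=0$. At these nodes all
rates are at least $1$, so only exchanges at rate $1$ can be used. The possible changes of
position are thus exactly those that preserve $\one\cdot b$, leave the locked assets
unchanged and, at an active test, do not increase asset $1$.

\emph{Below a test.} Here every balanced position passes. At a terminal node it can be
exchanged for $\xi^j$, and at a node with one successor no trade is needed. If $\nu$ has
two successors, their vectors $Z(\mu)$ are linearly independent, because of the ordering
of the ratios $\zeta^j_1/\zeta^j_d$. Some position is then balanced at both. It is balanced
at $\nu$ by averaging, and so it can be bought at the frictionless prices.

\emph{At a test.} A position is balanced at both successors if and only if
$\sum_j(1\pm\eta_j)\zeta^j\cdot(b-\xi^j)=0$. By \eqref{eq:eta}, this says that
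$\one\cdot b=0$ and $\alpha\cdot q=g(r)$. The agent can change $\alpha\cdot q$ only
through $q_1$. Hence every balanced position passes an inactive test, and it passes an
active test if and only if $\alpha\cdot q\ge g(r)$.

\emph{At a gate.} We claim that a balanced position passes a gate with input $\varphi$ and
set $\Gamma$ if and only if
\begin{equation}\label{eq:gate}
\varphi(q)\le0\quad\text{or}\quad z\in\Gamma.
\end{equation}
The number $\varphi=\varphi(q)$ cannot be changed at the gate, while $q_1$ can be chosen freely.

At level $1$, the position passes if and only if the numbers $n(\varphi-n'|r-\rho|^2)$ are
bounded above over the active tests. This holds if $\varphi\le0$. If $z\in\Gamma_{n_0}$,
the active tests with $n\ge n_0$ satisfy $n'|r-\rho|^2\ge n$. The numbers are then
nonpositive for $n\ge\max\{n_0,\varphi\}$, and they are at most $n\varphi$ for the finitely
many other $n$. Suppose instead that $\varphi>0$ and $z\notin\Gamma$. For each $n$, the point
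$r$ has positive distance from $r(\Gamma_n)$. Taking first $n'$ large and then $\rho$ close
to $r$, we find an active test with $n'|r-\rho|^2<\varphi/2$. The numbers are therefore
unbounded.

At level $\ell\ge2$, the agent also chooses $q_s$ freely. By induction, all successor gates
are passed if and only if
\begin{equation}\label{eq:sub}
z\in\Gamma_k\quad\text{for every $k$ with }q_s>1/k.
\end{equation}
If $\varphi\le0$, the choice $q_1=q_s=0$ satisfies \eqref{eq:test2} and \eqref{eq:sub}. If
$\varphi>0$, some $q_1$ satisfies all the inequalities \eqref{eq:test2} if and only if
$q_s>0$. As the sets $\Gamma_k$ increase, \eqref{eq:sub} holds for some $q_s>0$ if and only
if $z\in\Gamma$. This proves \eqref{eq:gate}. The successors of the root have input $1$, so
$0$ passes the root if and only if $z\in G$.

For the last assertion, buy $M(e^1-e^d)$ at the root and hold it until a test is reached. For
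large $M$, this position passes the finitely many given tests. At every other test, sell it
back at rate $1$ and stop trading.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $0\le x\in A_T$, Lemma \ref{lem:budget} with $y=Z$ and $\gamma=\min\{Z\cdot x,1\}$ gives
$x=0$. So there is no arbitrage.

Since $z_iu'(\hat x^z_i)=\lambda(z)Z_i$ and $\E[Z\cdot\hat x^z]=0$, we have
$D(\lambda(z)Z,z)=J_z(\hat x^z)$. By Lemma \ref{lem:gate}, $\hat x^z$ is a bounded pointwise
limit of elements of $A_T$. With \eqref{eq:weak}, this gives
\begin{equation}\label{eq:value}
\inf_{A_T}J_z=J_z(\hat x^z)=D(\lambda(z)Z,z)=\max_{y\in\cY}D(y,z),
\end{equation}
and it shows that $\hat x^z$ is the minimizer $x^z$ of Proposition \ref{prop:relax}. Part (a)
now follows from Lemma \ref{lem:gate}.

For the other parts, let $C=C+\R^d_+$ be a nonempty closed convex subset of $\R^d_+$. Then
$C$ is the intersection of the half-spaces $\{v:z\cdot v\ge\inf_{c\in C}z\cdot c\}$, with $z$
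ranging over any dense subset of $\Delta$. Indeed, a normal that strictly separates a point
from $C$ still does so after a small positive multiple of $\one$ is added, and the infimum is
a finite concave, hence continuous, function on $\Delta$.

Applying this to $\overline p$ and using \eqref{eq:value}, we get
$\overline p=\bigcap_{z\in\Delta}h(\lambda(z)Z,z)\supseteq\overline d$. The reverse inclusion
follows from \eqref{eq:weak}. With Lemma \ref{lem:dualcone}, this proves (b).

A solution exists if and only if $C=\cl\conv\bigcup_{z\in G}F(x^z)$ equals $\overline p$. Every
$z\in G$ has the same infimum on these two sets, so they are equal if $G$ is dense.
Conversely, suppose they are equal and let $z\in\Delta$. There are $z^n\in G$ with
$J_z(x^{z^n})\to J_z(x^z)$, so $x^{z^n}\to x^z$ by Proposition \ref{prop:relax}. A weight is
recovered continuously from its portfolio by normalizing $(Z_i/u'(x_i))_i$ at any one
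scenario. Hence $z^n\to z$, which proves (c).
\end{proof}

\section{Upper Bounds on the Attained Weights}

We now show that the construction produces every possible set.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:space} and \ref{ass:U}, the sets $A_T$ and $W$ are Borel of finite
rank, bounded in terms of $d$ and $T$. If $d=2$, then $W$ is $F_{\sigma\delta}$. If $d=3$, then
$W$ is $F_{\sigma\delta\sigma\delta}$.
\end{theorem}

Together with Theorem \ref{thm:lower}, this gives the classification.

\begin{corollary}
Fix $d$. A set $G\subseteq\Delta$ is the set of attained weights for some market and utility
satisfying Assumptions \ref{ass:space} and \ref{ass:U} if and only if it is $F_{\sigma\delta}$
when $d=2$, $F_{\sigma\delta\sigma\delta}$ when $d=3$, and Borel of finite rank when $d\ge4$. The
same holds if only arbitrage-free markets are allowed.
\end{corollary}

In proving the claims about $W$ we may assume $W\ne\emptyset$. By Proposition
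\ref{prop:relax}, $W$ is then the preimage of $A_T$ under the continuous map $z\mapsto x^z$.

\subsection{Any Number of Assets}

The following lemma replaces an existential quantifier over $\R^d$ by finitely many closures.
Its dimension count resembles facial reduction \cite{BW81}.

\begin{lemma}\label{lem:dim}
Let $(E_\mu)$ be a nonempty family of convex subsets of $\R^d$, let $L_0$ be compact and convex,
and put $L_{j+1}=\bigcap_\mu\cl(L_j\cap E_\mu)$. Then $L_0$ meets $\bigcap_\mu E_\mu$ if and only
if $L_{d+1}\ne\emptyset$.
\end{lemma}
\begin{proof}
Each $L_j$ contains $L_0\cap\bigcap_\mu E_\mu$. Conversely, if $L_{d+1}\ne\emptyset$, then
$\dim L_{j+1}=\dim L_j$ for some $j\le d$. The sets
$L_{j+1}\subseteq\cl(L_j\cap E_\mu)\subseteq L_j$ then have the same affine hull. Hence
$\emptyset\ne\ri L_{j+1}\subseteq\ri(L_j\cap E_\mu)\subseteq E_\mu$ for every $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}: finite rank]
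Let $\cK$ be the Polish space of compact convex subsets of $\R^d$, including $\emptyset$. Its
topology is generated by the sets $\{L:L\subseteq O\}$ and $\{L:L\cap O\ne\emptyset\}$ with $O$
open. A set of either kind is a countable union of complements of sets of the other kind. So if
a map into $\cK$ pulls all sets of one kind back to $\bS_k$ sets, it is of class $k+1$. By
compactness, $\bigcap_nL_n\subseteq O$ is an open condition on $(L_n)$. Thus finite and countable
intersections are maps of class $2$.

Define the convex sets $E_\omega(x)=x(\omega)+K_\omega$ and
$E_\nu(x)=K_\nu+\bigcap_{\mu^-=\nu}E_\mu(x)$. Then $x\in A_T$ if and only if $0\in E_o(x)$. It
suffices to bound the rank of
$$\mathcal E_\nu=\{(x,L)\in X\times\cK: L\cap E_\nu(x)\ne\emptyset\}.$$
At terminal nodes this set is closed. Suppose that $\mathcal E_\mu$ is $\bS_k$ for all successors
$\mu$ of $\nu$. The set $\cl(L\cap E_\mu(x))$ meets an open set $O$ if and only if
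$(x,L\cap V)\in\mathcal E_\mu$ for some rational closed ball $V\subseteq O$. This condition is
$\bS_{k+1}$. Hence $(x,L)\mapsto\cl(L\cap E_\mu(x))$ is of class $k+2$, and the intersection over
$\mu$ is of class $k+3$.

By Lemma \ref{lem:dim}, the condition that $L$ meets $\bigcap_\mu E_\mu(x)$ is therefore
$\bS_{(d+1)(k+3)}$. Finally, $L$ meets $E_\nu(x)$ if and only if $L-(K_\nu\cap[-M,M]^d)$ meets
$\bigcap_\mu E_\mu(x)$ for some $M\in\N$. The former set depends continuously on $L$, so
$\mathcal E_\nu$ is $\bS_{(d+1)(k+3)}$. Backward induction completes the proof.
\end{proof}

\subsection{Two Assets}

Let $\tau_n$ be the finite tree of nodes that meet $\Omega_n$. An \emph{$n$-hedge} of $x$ is a
family $(\vartheta(\nu))_{\nu\in\tau_n}$ that is self-financing on $\tau_n$ and satisfies
$\vartheta(\nu)\in B_\nu(x)$ for all $\nu\in\tau_n$. Note that this uses $B_\nu$, not $B^n_\nu$.
Every $x\in A_T$ satisfies the following conditions, the second of which implies the first.
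\begin{enumerate}[(H1)]
\item For every $n$ there is an $n$-hedge of $x$.
\item For every $k$ there is $M\in\N$ such that, for every $n\ge k$, some $n$-hedge of $x$ is
bounded by $M$ on $\tau_k$.
\end{enumerate}
The existence of an $n$-hedge with prescribed bounds at all its nodes is a closed condition on $x$.
Counting quantifiers, (H1) defines a $\bP_3$ subset of $X$ and (H2) defines a $\bP_5$ subset. It
remains to show that $x^z\in A_T$ follows from (H1) when $d=2$, and from (H2) when $d=3$.

\begin{lemma}\label{lem:plane}
Suppose that $x=x^z$ satisfies (H1), and put $y_i=z_iu_i'(x_i)$. Then $y\in\cY$ and $y\cdot x$ is
integrable. Define
$$P_\nu=\{b:y(\nu)\cdot b=\E[y\cdot x\mid\nu]\},\qquad N_\nu=K_\nu\cap y(\nu)^\perp,$$
and put $C^n_\nu=B^n_\nu\cap P_\nu$ and $C_\nu=\bigcap_nC^n_\nu$.
\begin{enumerate}[(i)]
\item Every $n$-hedge satisfies $\vartheta(\nu)\in C_\nu$ and
$\vartheta(\nu^-)-\vartheta(\nu)\in N_\nu$ on $\tau_n$.
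\item If $\mu^-=\nu$, then $C_\nu\subseteq\bigcap_n(C^n_\mu+N_\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta$ be an $n$-hedge, $\nu\in\tau_n$ and $b\in\vartheta(\nu^-)-K_\nu$. We can dominate
$x[\nu,b]$ on any finite set of scenarios as follows. Follow $\vartheta$ along the path to $\nu$,
move to $b$ at $\nu$, and hold it. If the scenario leaves the path just after a node $\nu'$, use
$\vartheta(\nu')\in B_{\nu'}$. Thus $x[\nu,b]\in\Abar$, and Lemma \ref{lem:foc} applies.

By (H1) this covers every node, so $y\in\cY$ and $y\cdot x$ is integrable. Lemmas \ref{lem:foc} and
\ref{lem:budget} give
$$\E[y\cdot x\mid\nu]\ge y(\nu)\cdot\vartheta(\nu^-)\ge y(\nu)\cdot\vartheta(\nu)\ge\E[y\cdot x\mid\nu],$$
which proves (i).

Let $b\in C_\nu$. For each successor $\mu$ and each $n$, write $b=b'+k$ with $b'\in B^n_\mu$ and
$k\in K_\mu$. For large $n$, Lemma \ref{lem:budget} gives
$y(\mu)\cdot b\ge y(\mu)\cdot b'\ge\E[y\cdot x\mid\mu]$. The two outer terms have the same average
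over $\mu$, so they are equal for each $\mu$. Hence $b'\in C^n_\mu$ and $k\in N_\mu$. As the sets
$C^n_\mu$ decrease, (ii) follows.
\end{proof}

To prove $x\in A_T$, it suffices to choose $\vartheta(\nu)\in C_\nu$ with
$\vartheta(\nu^-)-\vartheta(\nu)\in N_\nu$ at all nodes, since then $\vartheta(\omega)\ge x(\omega)$.

\begin{proof}[Proof of Theorem \ref{thm:upper}: two assets]
Let $x^z$ satisfy (H1). The sets $C^n_\mu$ are decreasing closed intervals in the line $P_\mu$, and
their intersection is nonempty by Lemma \ref{lem:plane}(i). Since $N_\mu$ is a cone parallel to this
line, $\bigcap_n(C^n_\mu+N_\mu)=C_\mu+N_\mu$. By Lemma \ref{lem:plane}(ii), every position in $C_\nu$
can therefore be continued to every successor. Any $n$-hedge supplies the position at the root.
\end{proof}

\subsection{Three Assets}

For $d=3$, the set $P_\nu$ is a plane with a strictly positive normal. The cone $N_\nu$ is generated
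by those vectors $\pi^{ij}e^i-e^j$ that are parallel to $P_\nu$, and each of them has a zero
coordinate. We show that the identity used for two assets can fail only by bounds on single
coordinates. A \emph{box} is a product of three intervals, which need not be closed or bounded.

\begin{lemma}\label{lem:box}
Let $P\subseteq\R^3$ be a plane with a strictly positive normal. Let $N$ be a cone generated by
finitely many vectors parallel to $P$, each with a zero coordinate. Let $C^n\subseteq P$ be decreasing
closed polyhedra, and put $C=\bigcap_nC^n$ and $C'=\bigcap_n(C^n+N)$.
\begin{enumerate}[(a)]
\item For every box $Q$ there is a box $Q'$ with $(C\cap Q)+N=C'\cap Q'$.
\item Let $E_n$ be decreasing sets, each the intersection of $C$ with a box, and suppose that
$E=\bigcap_n\cl E_n\ne\emptyset$. Then $E$ is the intersection of $C$ with a box, and
$\bigcap_n\cl(E_n+N)=\cl(E+N)$.
\item Let $E$ be the intersection of any closed convex set with a box. If a convex set
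$L\subseteq\cl E$ meets $E$, then $\ri L\subseteq E$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) and (b) we can add the generators one at a time, because adding a ray to the sets $C^n$ again
gives decreasing closed polyhedra. So let $N=\R_+k$ with $k\ne0$ and, say, $k_3=0$. As the normal is
strictly positive, $k_1,k_2\ne0$.

(a) Let $Q=I_1\times I_2\times I_3$, and put
$$Q'=(I_1+\R_+k_1)\times(I_2+\R_+k_2)\times\{b_3:b\in C\cap Q\}.$$
Clearly $(C\cap Q)+N\subseteq C'\cap Q'$. Let $a\in C'\cap Q'$. Some point of $C\cap Q$ has third
coordinate $a_3$, and so it equals $a-s_0k$ for a real $s_0$. If $s_0\ge0$, we are done. Suppose
$s_0<0$. Each $C^n$ contains $a-s_0k$, and also $a-sk$ for some $s\ge0$, so it contains $a$. In the
same way $a_1\in I_1$ and $a_2\in I_2$. Hence $a\in C\cap Q$.

(b) If $C$ meets a box $Q$, then $\cl(C\cap Q)=C\cap\cl Q$, as one sees by moving along segments
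towards a common point. So $\cl E_n=C\cap Q_n$ for closed boxes $Q_n$, which we may take to be
decreasing. Then $E=C\cap Q$ with $Q=\bigcap_nQ_n$.

Let $a\in\bigcap_n\cl(E_n+N)$, and choose $b^n\in E_n$ and $s_n\ge0$ with $b^n+s_nk\to a$. If $(s_n)$
has a bounded subsequence, then $a\in E+N$. Otherwise $s_n\to\infty$ and $b^n/s_n\to-k$. In that case
$-k$ is a recession direction of $C$ and of every $Q_n$, and hence of $Q$.

Fix $p\in E$, and let $t$ equal $p_3$ or lie strictly between $p_3$ and $a_3$. Since $b^n_3\to a_3$,
the line $\{b\in P:b_3=t\}$ meets $C$, and $t$ belongs to the third side of $Q$. As $k_1,k_2\ne0$, all
points of this line that lie far enough in the direction $-k$ belong to both $C$ and $Q$. The whole
line therefore lies in $E+N$. Letting $t\to a_3$ gives $a\in\cl(E+N)$. The other inclusion is clear.

(c) Let $I_i$ be a side of the box. The $i$th coordinate maps $L$ onto an interval that lies in
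$\cl I_i$ and meets $I_i$. The relative interior of that interval lies in $I_i$, and it is the image of
$\ri L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}: three assets]
Let $x^z$ satisfy (H2). For $\nu\in\tau_n$, define backwards
$$H^n_\nu=C_\nu\cap\bigcap_{\mu\in\tau_n,\ \mu^-=\nu}(H^n_\mu+N_\mu),$$
where an empty intersection imposes no condition. These sets decrease in $n$. By Lemma
\ref{lem:box}(a), Lemma \ref{lem:plane}(ii) and induction, each is the intersection of $C_\nu$ with a
box. Put $H_\nu=\bigcap_n\cl H^n_\nu$, the intersection being over those $n$ with $\nu\in\tau_n$.

By Lemma \ref{lem:plane}(i), every $n$-hedge satisfies $\vartheta(\nu)\in H^n_\nu$. Passing to a
convergent subsequence in (H2), we find that
\begin{equation}\label{eq:limit}
\text{for every $k$, some $k$-hedge satisfies $\vartheta(\nu)\in H_\nu$ on $\tau_k$.}
\end{equation}
In particular, every $H_\nu$ is nonempty. By Lemma \ref{lem:box}(b), $H_\nu$ is the intersection of
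$C_\nu$ with a box, and for each successor $\mu$,
\begin{equation}\label{eq:dense}
H_\nu\subseteq\bigcap_n\cl(H^n_\mu+N_\mu)=\cl(H_\mu+N_\mu).
\end{equation}

We repeat the recursion with $H_\nu$ in place of $C_\nu$:
$$S^n_\nu=H_\nu\cap\bigcap_{\mu\in\tau_n,\ \mu^-=\nu}(S^n_\mu+N_\mu).$$
Again $S^n_\nu$ is the intersection of $C_\nu$ with a box. By \eqref{eq:limit} it is nonempty, and
$0\in S^n_o+N_o$.

We claim that $\cl S^n_\nu=H_\nu$. This is clear at terminal nodes. Suppose it holds at the successors
$\mu\in\tau_n$ of $\nu$. By \eqref{eq:dense}, $H_\nu\subseteq\cl(S^n_\mu+N_\mu)$, and $H_\nu$ meets
$S^n_\mu+N_\mu$ because $S^n_\nu\ne\emptyset$. Parts (a) and (c) of Lemma \ref{lem:box} give
$\ri H_\nu\subseteq S^n_\mu+N_\mu$. Thus $\ri H_\nu\subseteq S^n_\nu$, which proves the claim.

We now build a strategy forwards. Suppose we arrive at $\nu$ with a position $a$ that lies in
$S^n_\nu+N_\nu$ for every $n$ with $\nu\in\tau_n$. This is the case at the root. The convex set
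$L=(a-N_\nu)\cap H_\nu$ meets each $S^n_\nu$ and lies in its closure. Choose $\vartheta(\nu)\in\ri L$. By
Lemma \ref{lem:box}(c), $\vartheta(\nu)$ lies in all the sets $S^n_\nu$ at once. For each successor
$\mu$, it therefore lies in $S^n_\mu+N_\mu$ whenever $\mu\in\tau_n$. The construction continues at every
successor, and so $x^z\in A_T$.
\end{proof}

For fixed $d\ge4$, our proofs show that the largest possible rank of $W$, and of $A_T$, grows at least
linearly and at most exponentially in $T$. We do not determine the exact rate.

\section{An Example}

Take $d=2$ and $\kappa=1$ in Theorem \ref{thm:lower}, so that $T=6$. With
$G=\{z\in\Delta:z_1\in\Q\}$, an optimal portfolio exists exactly for the rational weights, and these
countably many portfolios form a solution of \eqref{P}. The complement of $G$ is also a dense
$F_{\sigma\delta}$ set, and it gives a second market with a solution. The two markets have the same dual
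problem and the same value $\overline p$, but no efficient portfolio in common. The empty set gives a
third such market, with no efficient portfolio at all.

The rational example persists if, as in the notation of \cite{BL16}, all trades must lie in $L^p$ for
some $p<\infty$. Attach the $F_\sigma$ set $G$, with the same decomposition, to every gate. For $z\in G$,
one purchase at the root then passes all tests. Enumerate the tests below a gate. The positions needed at
and below the $n$th test can be chosen continuously in $z$. Let $M_n$ bound them on
$\{z:\min_iz_i\ge1/(n+2)\}$, and give that test a conditional probability proportional to
$2^{-n}e^{-M_n}$. The optimal strategies then have all moments. The approximating strategies of Lemma
\ref{lem:gate} are bounded, so the infima do not change. For general sets $G$, we make no such claim
about integrability.

Finally, unbounded rank is not an artifact of our choice of $u$. With two more assets it occurs for the
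utility in the example of \cite{BL16}.

\begin{proposition}
Let $d=6$ and $u_i(a)=-e^{-a}$. For every Borel set $G\subseteq\R$ of finite rank, there are an
arbitrage-free market satisfying Assumption \ref{ass:space} and a continuous curve $z:\R\to\Delta$ such
that $z(s)\in W$ if and only if $s\in G$.
\end{proposition}
\begin{proof}
Repeat the construction of Section 5 with $I(s)=-\log s$. Identity \eqref{eq:expand} holds without its
two middle terms, so all tests with constant $g$ are available. Lock assets $4$ and $5$ at the root and at
every gate. In a hedge of $\hat x^z$, their holdings are then zero on arrival at each gate and test, so
that $q_i=\log(\lambda(z)/z_i)$ for $i=4,5$.

The equation defining $\lambda(z)$ now says that $\sum_{i=1}^6\log(\lambda(z)/z_i)$ equals a fixed
constant. We can therefore choose $z(s)$ continuously so that $(q_4,q_5)=(s,s^2)$. In \eqref{eq:test1},
replace $|r-\rho|^2$ by $q_5-2\rho q_4+\rho^2$ with $\rho\in\Q$. This expression is affine in $q$, and it
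equals $(s-\rho)^2$ along the curve.

Attach subsets of $\R$ to the gates, and define the active tests with $\Gamma_n$ in place of
$r(\Gamma_n)$. The proof of Lemma \ref{lem:gate}, with $s$ in place of $r$, shows that
$\hat x^{z(s)}\in A_T$ if and only if $s\in G$. The proofs of no arbitrage and of $\hat x^z=x^z$ are
unchanged.
\end{proof}

\end{document}
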